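# Differentially Private Continual Releases of Synthetic Streams for Frequency Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Private continual release algorithms for frequency moments publish numbers. We ask whether they can publish a *stream*: a sequence of pseudonyms, produced online and never revised, whose $\ell_p$ frequency moment is close to that of the input on every time window.

We show that poly-logarithmic additive error is achievable exactly when $p\in\{0,1\}$. For streams of length $T$, we give an $\varepsilon$-DP algorithm that preserves both moments with additive error $O(\varepsilon^{-1}\log^4T)$. For every other $p$, error $T/\mathrm{polylog}(T)$ is necessary. The lower bound is unconditional and tolerates relative error $1/\mathrm{polylog}(T)$. It uses only streams whose frequencies are $O(\log T)$, on which numerical estimates and offline synthetic streams both have poly-logarithmic error.

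A larger relative error $\eta$ removes this obstacle. On such streams we preserve all moments of bounded order at once with additive error $\exp(O(\eta^{-1}\log^2(\log T/(\varepsilon\eta))))$, and we show that the error must be exponential in a power of $1/\eta$. We also extend the lower bound to the sliding window model with a single window length.

## 1 Introduction

Differential privacy (DP) under continual release [DNPR10, CSS11] lets a curator report on a growing dataset while protecting each event in it. Frequency moments are a basic target. Epasto, Mao, Muñoz Medina, Mirrokni, Vassilvitskii and Zhong [EMM+23] release any fixed moment, over prefixes or a sliding window, with relative error $\eta$ and additive error $\mathrm{poly}(\log T/(\varepsilon\eta))$ for universes of size $\mathrm{poly}(T)$.

Their algorithm for summing has a feature that their other algorithms lack. Its output is again a stream, and the sums of this stream are accurate on every interval [EMM+23, Lemma 3.2]. Any non-private algorithm can be run on it, with a window chosen afterwards. This paper determines which frequency moments can be released in that form.

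**Motivating example: a public event log.** A service wants to publish a live pseudonymous version of its request log. Analysts will run their existing tools on it, to count the distinct users in some period ($p=0$) or to measure how concentrated the traffic was ($p=2$). The answers depend on which entries share a pseudonym. The curator has to decide this before knowing which users will return, and cannot edit the log later.

### 1.1 Computational Model

The input is a stream $a_1,\dots,a_T\in\mathcal U\cup\{\perp\}$, fixed in advance, where $\perp$ marks an empty timestamp and $|\mathcal U|\ge T$. At timestamp $t$, a *synthesizer* outputs a finite multiset of pseudonyms that depends only on $a_1,\dots,a_t$ and its coins. With *lookahead* $\ell$, it may also depend on $a_{t+1},\dots,a_{t+\ell}$.

For an interval of timestamps $I$, called a *window*, let $F_p(I)$ and $\tilde F_p(I)$ be the moments of the input and the output. The output *$(1+\eta,\gamma)$-preserves* $F_p$ on $I$ if
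$$F_p(I)/(1+\eta)-\gamma\le\tilde F_p(I)\le(1+\eta)F_p(I)+\gamma .$$
We consider two requirements.

- **All windows:** the guarantee holds for all $I\subseteq[T]$ simultaneously.
- **Sliding window:** for one known length $W$, it holds for all $I=[\max(1,t-W+1),t]$ simultaneously.

Space is not restricted, and our algorithms are not small-space algorithms.

### 1.2 Our Results and Comparison to Prior Work

**Distinct elements.** The moments $F_0$ and $F_1$ can be preserved with no relative error.

**Theorem 1.1** (informal version of Theorem 3.5). *There is a polynomial-time $\varepsilon$-DP synthesizer that outputs at most one pseudonym per timestamp and, with probability $0.9$, preserves $F_0$ and $F_1$ on all windows with additive error $O(\varepsilon^{-1}\log^4T)$.*

Ghazi, Kumar, Manurangsi and Nelson [GKMN23] gave numerical estimates of $F_0$ on all windows with poly-logarithmic error. Theorem 1.1 shows that one stream, built online, can realize such estimates.

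**All other moments.** Our main result is that no other moment can be preserved in this way.

**Theorem 1.2** (informal version of Theorem 5.4). *Fix $p>0$ with $p\ne1$. Suppose a $(1,1/T)$-DP synthesizer $(1+\eta,\gamma)$-preserves $F_p$ on all windows, with probability $2/3$, for every stream whose frequencies are at most $3\log T$. Then for sufficiently small $\eta$,*
$$\gamma\ge\min\left\{T/\log^{O(1)}T,\ \exp\big(\eta^{-\Omega(1)}\big)\right\}.$$

The first term is optimal up to logarithmic factors, since the empty output has error $T\log^{O(1)}T$ on these streams. Taking $\eta=1/\mathrm{polylog}(T)$ shows that no synthetic stream can match the guarantee of [EMM+23] on all windows. The difficulty comes from combining two requirements, as the following additive errors on the same streams show.

| Form of release | $p\in\{0,1\}$ | Every other $p$ |
|---|---|---|
| Numerical estimates, online (Corollary 3.3) | $\mathrm{polylog}(T)$ | $\mathrm{polylog}(T)$ |
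| Synthetic stream, offline (Corollary 3.3) | $\mathrm{polylog}(T)$ | $\mathrm{polylog}(T)$ |
| Synthetic stream, online | $\mathrm{polylog}(T)$ | $\tilde\Theta(T)$ |

**Relative error.** The second term of Theorem 1.2 also has the right form.

**Theorem 1.3** (informal version of Theorem 4.5). *Fix $P\ge1$. There is an $\varepsilon$-DP synthesizer that, with probability $0.9$, $(1+\eta,\gamma)$-preserves $F_p$ for all $p\in[0,P]$ on all windows whose frequencies are at most $k$, where*
$$\gamma=\exp\left(O\left(\frac1\eta\log^2\frac{k\log T}{\varepsilon\eta}\right)\right).$$

For $\varepsilon=1$, frequencies at most $3\log T$ and $1/\log T\le\eta\le1/\log\log T$, the optimal additive error for each $p\notin\{0,1\}$ is therefore $\exp(\eta^{-\Theta(1)})$. We do not determine the power of $1/\eta$. We also leave open the case of constant $\eta$ with unbounded frequencies.

**Sliding windows.** If several moments must be preserved together, one window length suffices for hardness.

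**Theorem 1.4** (informal version of Theorem 6.2). *For large $W$ and $T\ge W\log^6W$, no $(1,1/W)$-DP synthesizer $(1+\log^{-22}W,\ W/\log^{20}W)$-preserves $F_0,\dots,F_4$ in the sliding window model.*

This is the sliding window model of [EMM+23], where numerical estimates with this relative error have poly-logarithmic additive error. We have not optimized powers of logarithms.

### 1.3 Our Techniques

**Reusing pseudonyms.** The values of $F_0$ on windows ending now depend only on the last occurrence of each element. We privately count last occurrences in each dyadic interval. We reuse a pseudonym whenever every interval containing its last occurrence can spare one.

**Replaying anonymous transitions.** Up to relative error, a low frequency element is described by the approximate times of a few occurrences. We privately count transitions between such descriptions and replay them on pseudonyms. Flow conservation shows that the replay never falls far behind.

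**Pseudonyms as provers.** Take two time intervals with no input element in common. For $p\notin\{0,1\}$, a signed sum of four moments certifies that they share few pseudonyms, whatever happens between them. (For $p=0$ this sum detects only consecutive occurrences, and for $p=1$ it vanishes.) We design an input in which the occurrence times of each element spell out a secret value, followed by an interactive proof that the value is correct. The certificates force a typical pseudonym to give an accepted proof as well. The synthesizer cannot see future challenges, so by soundness this pseudonym has disclosed a true secret.

### 1.4 Related Work

Continual release of distinct counts was studied in [BFM+13, GKMN23] and, with deletions, in [JKR+23, ACS26]. Gogate, Tomashevsky and Zhou [GTZ26] give a black-box method for monotone statistics of insertion-only streams, including frequency norms. Jain et al. [JRSS23] separate continual release from batch release. All of these works concern numerical answers. Lemma 3.1 extends the encoding of $F_0$ by pairs of occurrences in [GKMN23].

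The closest model to ours is that of Bun, Gaboardi, Neunhoeffer and Zhang [BGNZ24]; see also [CP27]. They extend synthetic records for a panel of individuals by one bit per round, preserving short patterns or cumulative counts. They do not treat frequency moments over arbitrary windows.

Showing that accurate synthetic data must contain a forgery is an idea of Dwork et al. [DNR+09]. Ullman and Vadhan [UV11] combined it with probabilistically checkable proofs. Those results are computational and assume one-way functions. We use an interactive proof instead, namely the linear hash tree of Cormode, Thaler and Yi [CTY11], a relative of sum-check [LFKN92]. Section 4 borrows private grouping [DNRR15, EMM+23] and the rounding used in sliding window counters [DGIM02, GT02].

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $L=\lceil\log_2T\rceil+1$. The *dyadic intervals* are the nodes of the complete binary tree over $[2^{L-1}]$. Each point lies in $L$ of them, and each prefix or suffix is a disjoint union of at most $L$ of them. A tilde marks a quantity of the output stream, and a hat marks a noisy estimate.

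### 2.2 Functions to Preserve

Let $f_a$ be the frequency of $a$ in a window $I$. Then $F_p(I)=\sum_af_a^p$, with $0^0=0$. For $c\ge1$, let $\phi_c(I)$ be the number of elements with $f_a=c$.

### 2.3 Differential Privacy

Two streams are *neighboring* if they differ at one timestamp. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal S)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal S')\in E]+\delta$ for all neighboring $\mathcal S,\mathcal S'$ and all sets $E$ of complete output histories. We write $\varepsilon$-DP when $\delta=0$, and assume $\varepsilon\le1$. We use composition and post-processing [DR14]. By applying the definition twice, a $(1,\delta)$-DP algorithm is $(2,4\delta)$-DP for changes at two timestamps.

### 2.4 Continual Release Summing

**Lemma 2.1** ([DNPR10, CSS11]). *Suppose the input is mapped online to $M$ real streams of length $T$, and neighboring inputs change them by at most $s$ in total $\ell_1$ norm. There is an $\varepsilon$-DP continual release algorithm that, with probability $1-\xi$, estimates all their prefix sums within $O(\varepsilon^{-1}sL\log(MT/\xi))$.*

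This is the binary tree mechanism with Laplace noise of scale $b=sL/\varepsilon$. Each error is a sum of at most $L$ such variables, so it exceeds $z$ in absolute value with probability at most $2(4/3)^Le^{-z/(2b)}$.

## 3 Continual Released Synthetic Streams for Distinct Elements

We first obtain numerical estimates for all windows, and then turn the estimates for $p\in\{0,1\}$ into a stream.

### 3.1 Estimates for All Windows

Let $\Delta_j=(j+2)^p-2(j+1)^p+j^p$. Set $w(t,t)=1$ if $a_t\ne\perp$. For $s<t$, set $w(s,t)=\Delta_j$ if $a_s=a_t\ne\perp$ and this element occurs $j$ times strictly between $s$ and $t$. All other weights are zero.

**Lemma 3.1.** *We have $F_p([l,r])=\sum_{l\le s\le t\le r}w(s,t)$. For $p\in[0,1]$, neighboring streams change $w$ by at most $8$ in $\ell_1$ norm.*

*Proof.* The pairs in the window that end at the $f$-th occurrence of an element have total weight $1+\sum_{j=0}^{f-2}\Delta_j=f^p-(f-1)^p$. This gives the identity.

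For $p\in[0,1]$, the $\Delta_j$ are nonpositive, $|\Delta_j|$ is nonincreasing, and $\sum_j|\Delta_j|\le1$. Replace $a_t$ by $\perp$. The pairs with an endpoint at $t$ change by at most $3$ in total. For each $j\ge1$, at most $j$ pairs have $t$ among exactly $j$ intermediate occurrences. These pairs change by at most
$$\sum_{j\ge1}j\,(|\Delta_{j-1}|-|\Delta_j|)\le\sum_{j\ge0}|\Delta_j|\le1 .$$
Any change of $a_t$ is one removal followed by one insertion. ∎

For a dyadic interval $J$, let $Q_p(J,r)=\sum_{s\in J,\,t\le r}w(s,t)$.

**Lemma 3.2.** *For $p\in[0,1]$, all values $Q_p(J,r)$ can be continually released under $\varepsilon$-DP with error $O(\varepsilon^{-1}L^2\log(T/\xi))$, with probability $1-\xi$.*

*Proof.* Each $Q_p(J,\cdot)$ is a sequence of prefix sums, and each weight enters $L$ of these sequences. Apply Lemma 2.1 with sensitivity $8L$. ∎

**Corollary 3.3.** *For $p\in[0,1]$, there is an $\varepsilon$-DP continual release algorithm that estimates $F_p$ on all windows with error $O(\varepsilon^{-1}\log^4T)$, with probability $0.9$. For $p>1$ and frequencies at most $k$, the same holds with an extra factor $k^{p+2}$. In both cases, an offline $\varepsilon$-DP algorithm can output a stream with the same asymptotic error.*

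*Proof.* To estimate $F_p([l,r])$, add the estimates of $Q_p(J,r)$ over the dyadic pieces of the suffix starting at $l$. For $p>1$, replace $\Delta_j$ by zero for $j>k-2$. The identity remains true on the stated streams, and $w$ has sensitivity $O(k^{p+2})$ on all streams.

Offline, search for a stream over $T$ pseudonyms that minimizes the largest deviation from the estimates. A renaming of the input is a candidate, so the error at most doubles. ∎

### 3.2 From Estimates to a Stream

Let $C(t)=F_1([1,t])$. Let $O_t$ be the set of timestamps that hold the last occurrence of some element in $a_1,\dots,a_t$. Then
$$F_0([l,t])=|O_t\cap[l,t]|,\qquad Q_0(J,t)=|O_t\cap J|,\qquad Q_1([2^{L-1}],t)=C(t).$$

> **Algorithm 1: Synthetic Stream for Distinct Elements**
>
> Run Lemma 3.2 for $p=0$ and $p=1$, each with parameters $\varepsilon/2$ and $\xi/2$. Let $\beta$ be the error bound. At each timestamp $t$:
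>
> 1. If $\tilde C(t-1)\ge\hat C(t)$, output nothing.
> 2. Otherwise, look for $s\in\tilde O_{t-1}$ such that $|\tilde O_{t-1}\cap J|\ge\hat Q_0(J,t)-\beta+1$ for every dyadic $J\ni s$. If there is one, *reuse* it by outputting the pseudonym of timestamp $s$. If there is none, output a new pseudonym.

**Lemma 3.4.** *If all estimates are within $\beta$, then on every window $|\tilde F_1-F_1|\le2\beta+1$ and $|\tilde F_0-F_0|\le L(4\beta+1)+1$.*

*Proof.* We claim that $-\beta\le\tilde C(t)-C(t)\le\beta+1$. A step with no output does not increase the difference and leaves it at least $-\beta$. A step with an output does not decrease it and leaves it at most $\beta+1$. The claim follows by induction and gives the bound for $F_1$.

Let $e_t(J)=|\tilde O_t\cap J|-|O_t\cap J|$. Fix a dyadic $J$, and let $\tau\le t$ be the last time a timestamp in $J$ was reused, or $0$ if there is none. The test in Step 2 gives $e_\tau(J)\ge-2\beta$. After time $\tau$, the set $\tilde O\cap J$ loses nothing and gains every output timestamp in $J\cap(\tau,t]$. The set $O\cap J$ gains at most the nonempty input timestamps in that interval. By the bound for $F_1$,
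$$e_t(J)\ge-(4\beta+1).\tag{1}$$

Suppose $|\tilde O_{t-1}|>|O_t|$. Starting at the root, we can always descend to a child $J$ with $|\tilde O_{t-1}\cap J|>|O_t\cap J|$. The leaf we reach passes the test in Step 2. So a new pseudonym appears only when $|\tilde O_{t-1}|\le|O_t|$. Since $|O_t|$ never decreases,
$$|\tilde O_t|\le|O_t|+1.\tag{2}$$

The error of $\tilde F_0([l,t])$ is the value of $e_t$ on the suffix starting at $l$. By (1), it is at least $-L(4\beta+1)$. It also equals $|\tilde O_t|-|O_t|-e_t([1,l-1])$, which is at most $1+L(4\beta+1)$ by (1) and (2). ∎

**Theorem 3.5** (Synthetic streams for $p=0,1$). *Algorithm 1 is $\varepsilon$-DP, runs in polynomial time, and outputs at most one pseudonym per timestamp. With probability $1-\xi$, it preserves $F_0$ and $F_1$ on all windows with additive error $O(\varepsilon^{-1}\log^3T\log(T/\xi))$.*

*Proof.* The algorithm only post-processes the estimates of Lemma 3.2. Accuracy follows from Lemma 3.4. ∎

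## 4 Continual Released Synthetic Streams with Relative Error

Fix $P\ge1$. Constants in this section may depend on $P$. Assume $2\le k\le T$ and $\eta\le1/(4P)$, and put
$$\Lambda=\frac{k\log T}{\varepsilon\eta},\qquad K=\left\lceil\frac k\eta\ln(100T)\right\rceil,\qquad\theta=\frac{\eta}{K^{P+1}}.$$

### 4.1 Short Descriptions of Elements

**Rounds.** Release $C(t)$ by Lemma 2.1 with privacy $\varepsilon/2$, failure probability $0.01$ and an integer error bound $\beta=O(\varepsilon^{-1}\log^2T)$. Round $i$ ends at the first timestamp after round $i-1$ with $\hat C(t)\ge4\beta i$. If the estimates are accurate, then $|C(t)-4\beta i|\le\beta$ at that timestamp. So every round has at most $6\beta$ occurrences, and every completed round has at least $2\beta$.

**Fragments.** Mark each timestamp independently with probability $\eta/k$. Cut the sequence of occurrences of each element just before every marked occurrence, and call the pieces *fragments*. Ignore all but the first $K$ occurrences of a fragment. We write $F_p^*$ for the moment when fragments are treated as separate elements.

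**States and records.** Let $\nu(j)$ be the largest power of two dividing $j$, and define
$$V_n=\{j\in[n]:n-j<\nu(j)/\eta\}.$$
Then $V_{n+1}\subseteq V_n\cup\{n+1\}$. For $n\le K$ we have $|V_n|\le d=O(\eta^{-1}\log K)$.

The *state* of a fragment with $n$ occurrences consists of its *level* $n$ and the round of its $j$-th occurrence for each $j\in V_n$. Each occurrence produces a *record*, which consists of the previous state and the current round. A record determines the next state, so we view it as an edge between states.

**Lemma 4.1.** *Suppose two sequences of $n$ occurrences agree on which occurrences indexed by $V_n$ come after a given time. If they have $s\le s'$ occurrences after that time, then $s\ge(1-2\eta)s'$.*

*Proof.* Assume $s<s'$. No index in $(n-s',n-s]$ belongs to $V_n$. This interval contains some $j$ with $\nu(j)>(s'-s)/2$. Hence $s'>n-j\ge\nu(j)/\eta>(s'-s)/(2\eta)$. ∎

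**Blocks.** After round $i$, call a dyadic interval $J\subseteq[i]$ of rounds *eligible* if $|J|=1$ or $|J|\le\theta(i-\max J)$. The maximal eligible intervals are the *blocks*. They partition $[i]$, and as $i$ grows, existing blocks can only merge. There are $O(1/\theta)$ blocks of each size, and so at most $B=O(L/\theta)$ in total. To *blur* a state or record, replace each round in it by its block.

### 4.2 Replaying the Records

A *box* specifies a level and a dyadic interval for each round listed in a record. Every blurred record is a box. Let $N(e)$ count the records so far in box $e$.

> **Algorithm 2: Synthetic Stream via Replay**
>
> Release $N(e)$ for all boxes by Lemma 2.1, with privacy $\varepsilon/2$ and failure probability $0.01$. Let $\beta'$ be the error bound. Each pseudonym stores a blurred state, and there is an unlimited supply of pseudonyms at level $0$. At the end of each round:
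>
> 1. Update all stored states and tokens to the current blocks.
> 2. For each blurred record $e$, issue *tokens* labeled $e$ until at least $\hat N(e)-\beta'$ tokens, spent or unspent, have this label.
> 3. While an unspent token leaves the state of some pseudonym, spend the token, output that pseudonym, and move it along the token's edge.

**Lemma 4.2** (DP guarantee). *Algorithm 2 is $\varepsilon$-DP with $\beta'=O(\varepsilon^{-1}KdL^{d+3})$.*

*Proof.* Fix the marks and the rounds. A change at one timestamp concerns two elements. For each of them it affects at most two fragments in either stream, so at most $8K$ records differ. Each record lies in at most $L^{d+1}$ boxes, and there are at most $K(4T)^{d+1}$ boxes. Apply Lemma 2.1 and compose with the release of the rounds. ∎

From now on, assume that all estimates are accurate and that no fragment has more than $K$ occurrences. The latter fails with probability at most $T(1-\eta/k)^K\le0.01$.

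A token labeled $e$ is issued only when fewer than $N(e)$ such tokens exist. We can therefore assign it, permanently, its own record with blur $e$. Call a record *pending* if it has no token or its token is unspent.

**Lemma 4.3.** *After each round, at most $A=2\beta'K^2B^{d+1}$ records are pending.*

*Proof.* At most $2\beta'KB^{d+1}=A/K$ records have no token. Consider a blurred state $\sigma$ of positive level. The number of fragments in $\sigma$ is the inflow minus the outflow of all records. The number of pseudonyms in $\sigma$ is the same quantity for spent tokens. Therefore
$$\text{pending outflow}-\text{pending inflow}=\#\text{pseudonyms in }\sigma-\#\text{fragments in }\sigma.\tag{3}$$

If an unspent token leaves $\sigma$, then no pseudonym is in $\sigma$, so its pending outflow is at most its pending inflow. Otherwise no pending record leaving $\sigma$ has a token. The second case always holds at level $0$.

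Thus the number of pending records leaving level $n$ is at most the number leaving level $n-1$, plus the number of records without tokens leaving level $n$. By induction it is at most $A/K$. There are $K$ such levels. ∎

**Lemma 4.4.** *For all $p\in[0,P]$ and all windows, $|\tilde F_p-F_p^*|\le O(\eta)F_p^*+O((A+\beta)K^P)$.*

*Proof.* First consider rounds $(i_0,i_1]$, where $i_0$ is $0$ or the end of a block after round $i_1$. By (3) and Lemma 4.3, we can pair all but $2A$ of the fragments and used pseudonyms so that partners have equal blurred states.

The block that a pseudonym stores for its $j$-th occurrence contains the round of the record assigned to that occurrence. That record and that occurrence lie on different sides of $i_0$ only if the record was pending after round $i_0$. This affects at most $A$ pseudonyms. Lemma 4.1 applies to all other pairs. All frequencies are at most $K$, so the bound follows.

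Next suppose $i^-<i_0<i^+$ for a block $J=(i^-,i^+]$. Then $|J|\le\theta(i_1-i^+)$. Using the bounds on the size of a round and $F_1^*\le KF_p^*$,
$$F_p^*((i^-,i_1])-F_p^*((i^+,i_1])\le6\beta|J|K^P\le3\theta K^PF_1^*((i^+,i_1])\le3\eta F_p^*((i^+,i_1]).$$
Both $F_p^*$ and $\tilde F_p$ are monotone in the window, so the bound follows from the first case at $i^-$ and $i^+$.

Finally, replace an arbitrary window by the rounds that end inside it. This leaves the output unchanged and adds or removes at most $12\beta$ input occurrences. Each changes $F_p^*$ by at most $K^P$. ∎

**Theorem 4.5** (Synthetic streams for low frequency windows). *There is an $\varepsilon$-DP synthesizer that, with probability $0.9$, $(1+\eta,\exp(O(\eta^{-1}\log^2\Lambda)))$-preserves $F_p$ for all $p\in[0,P]$ on all windows whose input frequencies are at most $k$.*

*Proof.* It remains to compare $F_p^*$ with $F_p$. If an element has frequency $c$ in a window and $z$ of these occurrences are marked, cutting changes its contribution by at most $zc^p$.

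Fix a window and $c\le k$. The elements of frequency $c$ have at most $\eta\phi_c$ marked occurrences in expectation. By Chernoff and union bounds, with probability $0.99$ they have at most $2\eta\phi_c+O(\log T)$, for all windows and all $c\le k$. On the stated windows,
$$|F_p^*-F_p|\le2\eta F_p+O(k^{P+1}\log T).$$
Combine this with Lemma 4.4. Since $K,B,\beta\le\Lambda^{O(1)}$, the additive error is $\Lambda^{O(d)}$. Rescale $\eta$ by a constant to finish. ∎

## 5 Lower Bound for the Other $\ell_p$ Frequency Moments

We first describe an interactive proof that no private prover can pass. We then embed it in a stream.

### 5.1 Proving Knowledge of a Secret

Let $R\ge2$ and $m=2^R$, and choose a prime $q$ with $20(R+8)\le q\le40(R+8)$. Draw a uniformly random *secret* $h_0:\{0,1\}^R\to\mathbb F_q$ and independent uniform *challenges* $\rho_1,\dots,\rho_{R-1}\in\mathbb F_q$. For $z\in\{0,1\}^{R-j}$ and $y\in\{0,1\}^R$, define
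$$h_j(z)=h_{j-1}(0,z)+\rho_jh_{j-1}(1,z),$$
$$M_j(y)=\big(h_{j-1}(y_j,y_{>j}),\ y_j,\ h_{j-1}(1-y_j,y_{>j})\big).$$
Put $\mathrm{fold}_j(v,0,w)=v+\rho_jw$ and $\mathrm{fold}_j(v,1,w)=w+\rho_jv$. Then $\mathrm{fold}_j(M_j(y))=h_j(y_{>j})$, which is the first coordinate of $M_{j+1}(y)$.

A *transcript* has $2R+1$ entries $(x_1,\dots,x_R,v,\mu_1,\dots,\mu_R)$. Here $x_j\in\{0,1\}$, $v\in\mathbb F_q$ and $\mu_j=(v_j,b_j,w_j)\in\mathbb F_q\times\{0,1\}\times\mathbb F_q$. It is *valid* if:

- **(V1)** $v_1=v$;
- **(V2)** $b_j=x_j$ for all $j$;
- **(V3)** $v_{j+1}=\mathrm{fold}_j(\mu_j)$ for all $j<R$;
- **(V4)** $\mu_R=M_R(y)$ for some $y$.

Each constraint involves at most two entries. The *honest* transcript $(y,h_0(y),M_1(y),\dots,M_R(y))$ of any $y$ is valid.

**Lemma 5.1.** *Suppose a random transcript satisfies the following.*

1. *The pair $(x,v)$ is computed from $h_0$ by an algorithm $\mathcal B$ that is $(2,4\delta)$-DP for a change of one value of $h_0$.*
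2. *Each $\rho_j$ is independent of $(h_0,\rho_1,\dots,\rho_{j-1},x,\mu_j)$.*

*Then it is valid with probability at most $1/20+4m\delta$.*

*Proof.* Fix $y$, and obtain $h'$ from $h_0$ by resampling the value at $y$. Then $h'$ is distributed as $h_0$ and is independent of $h_0(y)$. Hence
$$\Pr[\mathcal B(h_0)=(y,h_0(y))]\le e^2\Pr[\mathcal B(h')=(y,h_0(y))]+4\delta=\frac{e^2}q\Pr[x=y]+4\delta .$$
Summing over $y$ gives $\Pr[v=h_0(x)]\le8/q+4m\delta$.

Suppose the transcript is valid and $v\ne h_0(x)$. Then $\mu_1\ne M_1(x)$ by (V1). Since $M_R(y)$ depends on $y$ only through $y_R$, (V2) and (V4) give $\mu_R=M_R(x)$. So for some $j<R$ we have $\mu_j\ne M_j(x)$ and $\mu_{j+1}=M_{j+1}(x)$.

By (V3), $\mathrm{fold}_j(\mu_j)=\mathrm{fold}_j(M_j(x))$. These two triples are distinct and have the same middle bit, so at most one value of $\rho_j$ satisfies this equation. By Condition 2, this happens with probability at most $1/q$ for each $j$. The total is at most $(R+8)/q+4m\delta$. ∎

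### 5.2 Embedding the Proof in a Stream

Fix $p>0$ with $p\ne1$. The input has $D=2R+1$ *phases*. Each phase has $G=2q^2+1$ *cells*, and each cell has one timestamp for each element $y\in\{0,1\}^R$. The first cell of a phase is always empty. The other cells are used to name the possible values of a transcript entry.

Element $y$ occurs once in phase $i$, in the cell named by the $i$-th entry of its honest transcript. All other timestamps are empty. This requires $T\ge DGm=\Theta(R^32^R)$.

For real $g,s,s'\ge0$, define
$$\Gamma(g;s,s')=\mathrm{sgn}(p-1)\big[(g+s+s')^p-(g+s)^p-(g+s')^p+g^p\big].$$

**Lemma 5.2.** *We always have $\Gamma\ge0$. There is $\lambda=\Omega_p(G^{-p-4})$ with $\lambda\le1$ such that $\Gamma(g;s,s')\ge\lambda n^p$ whenever $n>0$, $s,s'\ge n/(4G)$ and $g\le2Gn$.*

*Proof.* We have
$$\Gamma(g;s,s')=p|p-1|\int_0^s\!\!\int_0^{s'}(g+r+r')^{p-2}\,dr'\,dr.$$
Let $z=n/(4G)$ and restrict the integral to $r,r'\in[z/2,z]$. There $z\le g+r+r'\le3Gn$, so $\Gamma\ge p|p-1|\cdot(z^2/4)\cdot z^p/(3Gn)^2$. ∎

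Let $n_i(u)$ be the frequency of pseudonym $u$ in phase $i$. Define the *transcript of $u$* by taking, in each phase, the first cell in which $u$ occurs most often. If that cell names no value, use a default value. The *weight* of $u$ is $n_1(u)^p$.

**Lemma 5.3.** *If $|\tilde F_p-F_p|\le\alpha$ on all windows, the pseudonyms with invalid transcripts have total weight at most $4\alpha(DG)^2/\lambda$.*

*Proof.* We use two kinds of test. Each is a sum of nonnegative terms, one per pseudonym, and has value at most $4\alpha$.

For consecutive phases $I$ and $I'$, consider
$$\mathrm{sgn}(p-1)\big[\tilde F_p(I)+\tilde F_p(I')-2^{1-p}\tilde F_p(I\cup I')\big].\tag{4}$$
On the input, the bracket equals $m+m-2m=0$. So (4) is at most $4\alpha$. A pseudonym with frequencies $n,n'$ in these phases contributes $\Gamma(\min(n,n');z,z)$, where $z=|n-n'|/2$.

Now let $X$ and $Y$ be cells in different phases that share no input element, and let $Z$ be the interval between them. Consider
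$$\mathrm{sgn}(p-1)\big[\tilde F_p(X\cup Z\cup Y)-\tilde F_p(X\cup Z)-\tilde F_p(Z\cup Y)+\tilde F_p(Z)\big].\tag{5}$$
A pseudonym with frequencies $s,g,s'$ in $X,Z,Y$ contributes $\Gamma(g;s,s')$. Every input element has $s=0$ or $s'=0$, so the bracket vanishes on the input. Thus (5) is also at most $4\alpha$.

There are at most $(DG)^2$ tests. It suffices to show that each $u$ with $n=n_1(u)>0$ and an invalid transcript contributes at least $\lambda n^p$ to one of them. Note that $D\le G$.

**Case 1: $|n_{i+1}(u)-n_i(u)|>n/(2G)$ for some $i$.** For the first such $i$, we have $n_i(u)\le3n/2$. Lemma 5.2 applies to the contribution of $u$ to (4) for phases $i$ and $i+1$.

**Case 2: there is no such $i$.** Then $n/2\le n_i(u)\le3n/2$ for all $i$. If every two of the cells chosen for $u$ shared an input element, every two entries of its transcript would agree with some honest transcript, and it would be valid. So two chosen cells $X,Y$ share no input element. The pseudonym occurs at least $n/(2G)$ times in each, and at most $3Dn/2$ times between them. Lemma 5.2 applies to its contribution to (5). ∎

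**Theorem 5.4** (Lower bound for $p\notin\{0,1\}$). *For each $p>0$ with $p\ne1$, there is $c>0$ such that the following holds. Let $R\ge2$ be an integer with $R^32^R\le cT$, and let $0\le\eta\le cR^{-3p-14}$. Suppose a $(1,1/T)$-DP synthesizer with lookahead $2^R$ $(1+\eta,\gamma)$-preserves $F_p$ on all windows, with probability $2/3$, for every stream whose frequencies are at most $2R+1$. Then*
$$\gamma\ge c\,2^RR^{-2p-14}.$$

*Proof.* Run the synthesizer on the random input above. Every input moment is at most $mD^p$, so with probability $2/3$ all errors are at most $\alpha=\gamma+\eta mD^p$. Recall that $D=\Theta(R)$ and $G=\Theta(R^2)$. If $c$ is small enough and the conclusion fails, then $\alpha\le\lambda m/(40(DG)^2)$.

After phase 1, sample a pseudonym with probability proportional to its weight, and take its transcript. If that phase has no output, take a default transcript. When the output is accurate, the total weight is at least $m-\alpha\ge m/2$, and the invalid weight is at most $m/10$ by Lemma 5.3. The transcript is therefore valid with probability at least $\frac23\cdot\frac45>\frac12$.

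We now check the conditions of Lemma 5.1. Each phase starts with $m$ empty timestamps. So even with lookahead, the output up to the end of phase $i$ depends only on the first $i$ input phases.

The first $R+1$ input phases depend only on $h_0$, and changing one value of $h_0$ changes two of their timestamps. Running the synthesizer on these phases followed by empty timestamps gives the same distribution of $(x,v)$. This proves Condition 1 with $\delta=1/T$. The input up to the phase of $\mu_j$ depends only on $h_0,\rho_1,\dots,\rho_{j-1}$, which proves Condition 2.

The transcript is thus valid with probability at most $1/20+4m/T<1/2$, a contradiction. ∎

Choosing the largest admissible $R$ gives Theorem 1.2. In particular, for $\eta\le\log^{-3p-15}T$ we get $\gamma=\Omega_p(T/\log^{2p+17}T)$, even with lookahead $T/\log^4T$.

## 6 Extension to the Sliding Window Model

Test (5) uses windows of different lengths. With a single length, we treat the window as a circular buffer that the stream keeps rewriting. We certify that two cells are disjoint by bringing them together and exchanging them.

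**The input.** Keep the notation of Section 5.1. Let $N=2+2q^2+2R$, with $R$ the largest integer such that $Nm\le W$. Divide time into *periods* of length $W$. Divide all periods in the same way into $N$ cells, each with a timestamp reserved for every $y\in\{0,1\}^R$. In order, the cells are:

- two *anchors*;
- $2q^2$ *message cells*, indexed by the triples $(v,b,w)$ in lexicographic order;
- the *index cells* $X_1^0,X_1^1,\dots,X_R^0,X_R^1$.

In period 1, element $y$ occurs in both anchors, in the message cell $(h_0(y),0,0)$, and in each $X_j^{y_j}$. Every later period copies the previous one, except for one *move* on a run of consecutive non-anchor cells. There are three kinds of move.

- A *spread* redistributes elements among the $2q$ message cells with a given first coordinate.
- A *swap* exchanges the contents of two adjacent cells that share no element.
- An *erasure* empties $X_j^0$ and $X_j^1$.

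For $j=1,\dots,R$, perform the following stage. At its start, $y$ lies in a message cell whose first coordinate is that of $M_j(y)$.

1. Use $q$ spreads to move each $y$ to the cell $M_j(y)$.
2. Test each message cell $(v,b,w)$ against $X_j^{1-b}$, with which it shares no element. To do so, swap its content rightward past the other message cells and the erased cells. If $b=0$, swap $X_j^0$ with $X_j^1$. The two contents being tested are now adjacent, so swap them. Then undo all these swaps in reverse order.
3. Erase $X_j^0$ and $X_j^1$.
4. If $j<R$, use swaps to send the content of each message cell $\mu$ to a message cell with first coordinate $\mathrm{fold}_j(\mu)$. Such a permutation exists because every value of $\mathrm{fold}_j$ has exactly $2q$ preimages.

This takes at most $\Pi=O(RN^2)=O(R^5)$ periods. The rest of the input is empty.

**Checkpoints.** In period 1, the *checkpoints* are the ends of the anchors, of the last message cell, and of each $X_j^1$. In later periods, they are all ends of cells except those strictly inside the run of the move. At a checkpoint, all $m$ elements have a common frequency $c\in[R+3]$ in the sliding window. Halfway through a swap, their frequencies lie in $\{c-1,c,c+1\}$.

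Call a pseudonym *faithful* if it satisfies three conditions.

- **(a)** At every checkpoint, it has the common frequency $c$.
- **(b)** Before each swap, it has at most one occurrence in the two cells together, and the swap exchanges its counts in these cells.
- **(c)** In the last period of Step 1 of stage $R$, it avoids all cells that are empty in the input.

**Lemma 6.1.** *Suppose $\tilde F_1$ has error at most $\alpha$ on all sliding windows, and $\tilde\phi_c$ has error at most $\alpha$ at all checkpoints and halfway through all swaps. Let $U$ be the set of pseudonyms with frequency $1$ at the first checkpoint. Then $|U|\ge m-\alpha$, and all but $O(R^{13}\alpha)$ members of $U$ are faithful.*

*Proof.* The bound on $|U|$ is immediate. Every prefix of the first $\Pi$ periods is a disjoint union of at most $\Pi$ sliding windows. So $\tilde F_1$ has error at most $2\Pi\alpha$ on every interval of these periods. In particular, at most $2N\Pi\alpha$ pseudonyms violate (c).

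At a checkpoint, the number of pseudonyms with frequency outside $\{0,c\}$ is at most $\tilde F_1-c\tilde\phi_c\le(c+1)\alpha$. Consider the first checkpoint at which some $u\in U$ violates (a). Comparing consecutive earlier checkpoints shows that $u$ occurs exactly once in every anchor completed by the previous checkpoint. The current window contains such an anchor, so the frequency of $u$ is not $0$. Hence at most $\alpha_1=\Pi N(R+4)\alpha$ members of $U$ violate (a). Let $U'$ be the set of the others.

Consider a swap whose two cells hold $z$ input elements in total. Let $u\in U'$ have counts $(s_1,s_2)$ in these cells before the swap and $(s_1',s_2')$ after it. By (a), $s_1+s_2=s_1'+s_2'$, and the frequency of $u$ halfway through is $c-s_1+s_1'$. The integer
$$s_1+s_2-\mathbf 1[s_1'\ne s_1]\tag{6}$$
is nonnegative, and it is zero exactly when $u$ obeys (b) at this swap.

Over $U'$, the sum of $s_1+s_2$ is at most $z+2\Pi\alpha$. Halfway through the swap, the input has $\phi_c=m-z$. So at least $|U'|-(m-z+\alpha)\ge z-2\alpha-\alpha_1$ members of $U'$ have $s_1'\ne s_1$. The sum of (6) over $U'$ is therefore at most $2\Pi\alpha+2\alpha+\alpha_1$. Summing over all swaps gives $O(\Pi^2NR\alpha)=O(R^{13}\alpha)$. ∎

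**Theorem 6.2** (Sliding window lower bound). *Let $W$ be sufficiently large and $T\ge W\log^6W$. Put $\eta=\log^{-22}W$ and $\gamma=W/\log^{20}W$. No $(1,1/W)$-DP synthesizer $(1+\eta,\gamma)$-preserves $F_0,\dots,F_4$ in the sliding window model with probability $2/3$ on every input.*

*Proof.* Suppose one does, and run it on the input above. For any window of any stream,
$$\sum_{a:f_a\ge1}\big(1-(f_a-c)^2\big)\le\phi_c\le\sum_{a:f_a\ge1}\big(1-(f_a-c)^2\big)^2 .$$
Both sums are linear combinations of $F_0,\dots,F_4$ with coefficients $O(c^4)$. Both inequalities are equalities for the input at checkpoints and halfway through swaps. Input frequencies in a sliding window are $O(R)$, and $m=\Theta(W/R^2)$. So with probability $2/3$, the hypothesis of Lemma 6.1 holds with
$$\alpha=O\big(R^4(\gamma+\eta mR^4)\big)=O(m/R^{14}).$$
In that case a uniformly random $u\in U$ is faithful with probability $1-O(1/R)$.

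Read $x$ from the index cells containing $u$ in period 1, and $v$ from the first coordinate of its message cell in that period. Read $\mu_j$ from its message cell in the last period of Step 1 of stage $j$. Use default values where these are undefined.

Suppose $u$ is faithful. By (a), in period 1 it occurs once among the message cells and once in each pair $X_j^0,X_j^1$. Also by (a), a move leaves its counts unchanged outside the run, and a spread preserves its total within the run. By (b), it follows every swap. This gives (V1) and (V3). If $b_j\ne x_j$, then $u$ lies in both cells of a swap in Step 2, contrary to (b). This gives (V2). Finally, (c) gives (V4). The transcript is therefore valid with probability at least $2/3-o(1)$.

Changing one value of $h_0$ changes two timestamps of period 1. The period in which $\mu_j$ is read, and the input up to its end, depend only on $h_0,\rho_1,\dots,\rho_{j-1}$. So Lemma 5.1 applies, as in the proof of Theorem 5.4. It bounds the probability of validity by $1/20+4m/W=1/20+o(1)$, a contradiction. ∎
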